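# Boltzmann Machines Can Be Polynomially Smaller Than Threshold Circuits of Any Constant Depth

Claude

*Autonomous unpublished manuscript*

**Abstract**—*A language is exhibited which a clocked Boltzmann machine recognizes with bounded error in seven steps using $O(n)$ edges, but for which, for every fixed $d$, a deterministic threshold circuit of depth $d$ needs $\Omega(n^{1+3^{-d}/5}/\log^2 n)$ edges. The lower bound is unconditional, and holds for non-uniform circuits with arbitrary real weights. Thus if randomness is removed from a Boltzmann machine while its running time grows by only a constant factor, polynomial growth in size cannot in general be avoided.*

**Keywords**—Boltzmann machine, Derandomization, Lower bound, Matrix product verification, Non-uniform model, Probabilistic computation, Threshold circuit.

## 1. INTRODUCTION

A basic question about stochastic models of neural computation is whether their noise does any useful work. In the Boltzmann machine (Ackley, Hinton, & Sejnowski, 1985) a processor forms a weighted sum of the states of its neighbors, and the sum determines only the probability that it becomes active. In a threshold circuit the sum determines the state outright.

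Parberry and Schnitger (1989) proved that a clocked Boltzmann machine can be replaced by a threshold circuit, at the price of a constant factor in time and a polynomial in size. Randomness is removed by the method of Adleman (1978), which takes on the order of $n$ copies of a machine with $n$ inputs. They pointed out that the polynomial might conceal a real advantage of the Boltzmann machine. To establish such an advantage one needs a problem on which a small constant-time machine beats deterministic circuits of *every* constant depth, since the simulation is allowed an arbitrary constant slowdown.

Such a problem will be given here. It consists of testing whether certain products of integer matrices vanish. A Boltzmann machine with symmetric weights solves it in seven steps with $O(n)$ edges. A threshold circuit of fixed depth $d$ needs $\Omega(n^{1+3^{-d}/5}/\log^2 n)$ edges, whatever its weights, and a circuit with $n\log^{O(1)}n$ edges needs depth $\Omega(\log\log n)$. The proof also shows that, in constant depth, reducing the probability of error to $2^{-k}$ can cost a factor polynomial in $k$, for $k$ between a power of $\log n$ and a power of $n$.

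No separation of this kind appears to have been known. Hajnal, Maass, Pudlák, Szegedy, and Turán (1993) separated probabilistic from deterministic threshold circuits of depth two with small weights, but their lower bound does not extend to greater depth. For general $d$, the known lower bounds for explicit functions have the form $n^{1+c^{-d}}$ (Impagliazzo, Paturi, & Saks, 1997; see Zhou & Li, 2026, for $c=2$). They are proved for parity, which needs superlinear size in probabilistic circuits as well (Chen, Santhanam, & Srinivasan, 2018). For general models of computation, Adleman's overhead can sometimes be avoided (Grossman & Moshkovitz, 2016), while evidence that derandomization must cost a factor of about $n$ rests on unproved hypotheses (Chen & Tell, 2021).

The closest earlier result is due to Klauck (2007). He obtained a polynomial gap between probabilistic and deterministic Boolean *formulas*, by combining the matrix product test of Freivalds (1979) with the counting method of Nečiporuk (1966). The same plan is followed here, but two obstacles must be overcome. Firstly, Freivalds' test computes parities or exact sums, which a linear-size constant-time machine cannot afford. It will be replaced by a test which only makes comparisons. Secondly, Nečiporuk's method fails for circuits, because different blocks of variables can share gates. It will be shown that every sufficiently dense set of inputs has a subset, dense in a large subcube, on which each gate of a sparse threshold circuit follows at most one variable. On that subset nothing is shared, and counting becomes possible.

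Six sections and a conclusion follow. Section 2 fixes the models, Section 3 defines the language, and Section 4 constructs a Boltzmann machine for it. Section 5 contains the simplification of threshold circuits on dense sets, and Section 6 the counting argument. The separation is deduced in Section 7.

## 2. MACHINES AND CIRCUITS

A *Boltzmann machine* is a family of finite networks, one for each input length. Edges carry integer weights, and each processor $v$ has an integer threshold $h(v)$. The input processors are clamped to the input, and here all others start inactive. At each tick of a global clock, every non-input processor $v$ independently becomes active with probability
$$\frac{1}{1+e^{-(W-h(v))/\tau}},$$
where $W$ is the total weight of the edges entering $v$ from processors active at the previous tick, and $\tau$ is the temperature. The answer is the state of an output processor after a prescribed number of ticks, the *running time*. The *size* is the number of edges, and weights and thresholds must be polynomially bounded in the size. The machine is *symmetric* if it has no self-loops and each edge has a reverse edge of equal weight.

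A *threshold circuit* is an acyclic network of inputs and gates, one gate being the output. A gate which receives values $y_e$ on its incoming edges outputs $[\sum_e w_ey_e\ge\theta]$, where the brackets denote the truth value. The weights $w_e$ and the threshold $\theta$ are arbitrary real numbers. The *size* is again the number of edges, and the *depth* is the length of a longest path.

A *random circuit* of size $Z$ and depth $d$ is any probability distribution on threshold circuits of size at most $Z$ and depth at most $d$. A circuit with random inputs is a special case.

Logarithms are to base two unless written $\ln$. A *literal* is a variable or its negation.

## 3. A MATRIX PRODUCT LANGUAGE

An error-correcting code over the real numbers is required, having many codewords with entries in $\{-1,0,1\}$. An expander code (Sipser & Spielman, 1996) will serve. Throughout, $K\ge16$ is a power of two and $\alpha=2^{-20}$.

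**Lemma 1:** There is a zero-one matrix $H$ with $K$ rows, $K/16$ columns and at most $4K$ ones such that:

(i) every nonzero real vector $y$ with $yH=0$ has more than $\alpha K$ nonzero entries;

(ii) the set $\Gamma=\{y\in\{-1,0,1\}^K : yH=0\}$ has at least $2^{K/2}$ elements.

**Proof:** Let each row choose four columns independently at random, and place a one in each column chosen. If a set of $k$ rows meets at most $2k$ columns, then at least $2k$ of its $4k$ choices repeat an earlier choice. For $1\le k\le\alpha K$, the probability that this happens for some set of $k$ rows is at most
$$\left(\frac{eK}{k}\right)^k2^{4k}\left(\frac{64k}{K}\right)^{2k}=\left(\frac{2^{16}ek}{K}\right)^k<4^{-k}.$$
These bounds sum to less than one. Hence there is an $H$ in which every set of $k$ rows, $1\le k\le\alpha K$, meets more than $2k$ columns. Such a set contains at most $4k$ ones, so some column contains exactly one of them. The set therefore cannot be the support of a solution of $yH=0$, which proves (i).

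A column contains on average at most 64 ones. By the inequality of arithmetic and geometric means, $uH$ takes at most $65^{K/16}\le2^{K/2}$ values as $u$ ranges over $\{0,1\}^K$. Some value is taken by at least $2^{K/2}$ vectors. Subtracting one of these from each of them proves (ii). □

Fix such an $H$. Let $m\ge K^4$ and $n=4Km$. An input of $n$ bits is read as zero-one matrices $A^+,A^-$ of shape $K\times m$ and $B^+,B^-$ of shape $m\times K$. Write $A=A^+-A^-$ and $B=B^+-B^-$. The input is a *member* of $L_{K,m}$ if
$$AB=0\quad\text{and}\quad BH=0,$$
the products being taken over the integers.

The second condition makes the first easy to test. If $BH=0$, then every row $y$ of $AB$ satisfies $yH=0$. So by Lemma 1, either $AB=0$ or more than a fraction $\alpha$ of the columns of $AB$ are nonzero.

## 4. A BOLTZMANN MACHINE OF LINEAR SIZE

**Theorem 1:** (a) There is a threshold circuit of depth 6 and size $O(n)$, with weights $\pm1$ and $O(\log K)$ fair random inputs, which accepts every member of $L_{K,m}$ with certainty and every non-member with probability at most $1/7$.

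(b) There is a symmetric Boltzmann machine of size $O(n)$, temperature 1 and running time 7 which decides membership in $L_{K,m}$ with error probability at most $1/4$ on every input.

**Proof:** (a) One randomly chosen column of $AB$ is tested as follows. Level 0 consists of $\log K$ random inputs. The next five levels are:

1. For each column index $c$, a gate $e_c$ which is active iff the random inputs spell $c$.
2. The gates $e_c\wedge B^+_{jc}$ and $e_c\wedge B^-_{jc}$ for all $j$ and $c$.
3. The gates $b_j^{\pm}=\bigvee_c(e_c\wedge B^{\pm}_{jc})$. The vector $b=b^+-b^-$ is the chosen column of $B$.
4. For all $i$ and $j$, the four conjunctions of one of $A^+_{ij},A^-_{ij}$ with one of $b^+_j,b^-_j$. The product $A_{ij}b_j$ is a signed sum of these.
5. For each $i$, the gates $[\sum_jA_{ij}b_j\ge0]$ and $[-\sum_jA_{ij}b_j\ge0]$.

Make $2/\alpha$ independent copies of this test. Add to level 5 two gates for each entry of $BH$, wired directly to the inputs, which together test that the entry is zero. Level 6 is the conjunction of all gates of level 5. Every level has $O(Km)$ incoming edges, since $H$ has $O(K)$ ones.

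A member is always accepted, and an input with $BH\ne0$ is always rejected. If $BH=0$ and $AB\ne0$, the probability of acceptance is at most $(1-\alpha)^{2/\alpha}\le e^{-2}<1/7$.

(b) Let $Z$ be the size of this circuit and put $G=4Z$. A gate of level $k\ge1$ reads only inputs and level $k-1$, and has an integer threshold $\theta$. Replace it by a processor with threshold $G^{7-k}(2\theta-1)$, multiply the weights of its incoming edges by $2G^{7-k}$, and add the reverse edges. Replace each random input by a processor with threshold zero.

The neighbors of level 0 are inactive at time 0, so at time 1 that level holds independent fair bits. Suppose that at time $k$, level $k-1$ holds the values which the circuit computes from those bits. For a processor of level $k$, the forward input minus the threshold is an odd multiple of $G^{7-k}$, positive iff the gate outputs 1. The reverse edges contribute at most $2ZG^{6-k}=G^{7-k}/2$ in absolute value. The processor is therefore wrong at time $k+1$ with probability at most $e^{-G/2}$. Hence the output at time 7 is wrong with probability at most $1/7+Ze^{-2Z}<1/4$. □

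## 5. REMOVAL OF THRESHOLD GATES

A *subcube* is obtained by fixing some variables, and its *dimension* is the number left free. If $X$ is a nonempty subset of a subcube $Q$ of dimension $M$, its *deficiency* in $Q$ is $M-\log|X|$. Two averaging principles will be used.

(D1) If $Q$ is partitioned into subcubes, then for one of them, $Q'$, the deficiency of $X\cap Q'$ in $Q'$ is at most that of $X$ in $Q$.

(D2) If $X$ is split into at most $k$ classes, passing to the largest class adds at most $\log k$ to the deficiency.

The members of $L_{K,m}$ are very rare, so a simplification which is valid for most inputs may miss all of them. It must instead be carried out inside a prescribed set $X$. The argument builds on the adaptive restrictions of Chen, Santhanam, and Srinivasan (2018), from which the device of fixing all variables of a balanced gate is taken (see also Hatami, Hoza, Tal, & Tell, 2021).

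In this section variables take the values $\pm1$, which does not alter the class of threshold functions. Expectation over a uniform point of $X$ is written $\mathbf E_X$, and over a uniform point of the whole subcube, $\mathbf E_U$. The first lemma is a form of the entropy argument of Gavinsky, Lovett, Saks, and Srinivasan (2015).

**Lemma 2:** Let $X$ have deficiency at most $\Delta$. Let $(V_g)$ be a family of sets of free variables, with no variable in more than $\kappa$ of them. For $x$ uniform on $X$, let $\delta_g$ be $|V_g|$ minus the entropy of the restriction of $x$ to $V_g$. Then $\sum_g\delta_g\le\kappa\Delta$. Moreover, if $\phi$ takes values in $[0,1]$ and depends only on $V_g$, then
$$\mathbf E_X\phi\le\delta_g+2\mathbf E_U\phi.$$

**Proof:** Let $\eta_i\ge0$ be one minus the entropy of $x_i$ given all earlier variables. By the chain rule, $\sum_i\eta_i\le\Delta$. Conditioning on fewer variables cannot decrease entropy, so $\delta_g\le\sum_{i\in V_g}\eta_i$. This gives the first claim.

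If $p$ is the distribution of the restriction of $x$ to $V_g$, then by Jensen's inequality
$$\mathbf E_X\phi-\delta_g=\sum_yp(y)\log\frac{2^{\phi(y)-|V_g|}}{p(y)}\le\log\mathbf E_U2^{\phi}\le\log(1+\mathbf E_U\phi)\le2\mathbf E_U\phi.\qquad\square$$

Now let $g(x)=[\sum_iw_ix_i\ge\theta]$, let $\gamma\ge1$, and let the free variables be partitioned into blocks $S_1,\dots,S_r$. Put
$$\xi_j=\sum_{i\in S_j}w_ix_i,\qquad\sigma_j=\Big(\sum_{i\in S_j}w_i^2\Big)^{1/2},\qquad u_j=\sum_{i\notin S_j}w_ix_i-\theta.$$
Say that $g$ is *balanced for $j$* at $x$ if $|u_j|<\gamma\sigma_j$. This depends only on the variables outside $S_j$. Say that $g$ *deviates for $j$* at $x$ if it is not balanced for $j$ and $g(x)\ne[u_j\ge0]$.

The next lemma combines the blocks of Peres (2004) with the Littlewood–Offord argument of Erdős (1945), which Kane and Williams (2016) have also applied to threshold circuits.

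**Lemma 3:** Let $x$ be uniform on the whole subcube. If $\sigma_j=0$, then $g$ is never balanced and never deviates for $j$. Otherwise, let $\sigma_j$ be the $k$th largest of $\sigma_1,\dots,\sigma_r$, ties being broken arbitrarily. Then $g$ is balanced for $j$ with probability at most $7\gamma/\sqrt k$, and deviates for $j$ with probability at most $2e^{-\gamma^2/2}$.

**Proof:** The case $\sigma_j=0$ is immediate. Otherwise a deviation requires $|\xi_j|\ge|u_j|\ge\gamma\sigma_j$, and the last claim is Hoeffding's inequality.

Consider the $k-1$ blocks $a$ ranked before $j$. Since $\mathbf E\xi_a^4\le3\sigma_a^4$, the Paley–Zygmund inequality shows that $|\xi_a|\ge\sigma_a/2\ge\sigma_j/2$ with probability at least $3/16$. Let $J$ be the number of these blocks with $|\xi_a|\ge\sigma_j/2$. Condition on the absolute values of all the block sums, and on the signs of all but these $J$. The remaining signs are independent and uniform.

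The sign patterns which place $u_j$ in a given half-open interval of length $\sigma_j$ form an antichain. By Sperner's theorem their probability is at most $2^{-J}\binom{J}{\lfloor J/2\rfloor}\le(J+1)^{-1/2}$. At most $3\gamma$ such intervals cover $(-\gamma\sigma_j,\gamma\sigma_j)$.

Finally, $J$ stochastically dominates a binomial variable with parameters $k-1$ and $3/16$, so $\mathbf E[1/(J+1)]\le16/(3k)$. By Jensen's inequality the probability of balance is at most $3\gamma\sqrt{16/(3k)}\le7\gamma/\sqrt k$. □

A function is called *simple* on a subset of a subcube if it agrees on that subset with a constant or with a literal of a free variable.

**Lemma 4:** Let $Z\ge32$, $\ell=\log Z$, $\lambda\ge1$, $\Delta\ge1$ and $\rho=2^{22}\lambda^2\ell^2$. Let $X$ have deficiency at most $\Delta$ in a subcube $Q$ of dimension at least $Z/\lambda$. Consider a family of threshold functions $g$ on sets $V_g$ of free variables, where $\sum_g|V_g|\le Z$. Then there is a subcube $Q'\subseteq Q$ of dimension at least $Z/(\lambda\rho)$, and a set $X'\subseteq X\cap Q'$ of deficiency at most $\rho\Delta$ in $Q'$, on which every $g$ is simple.

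**Proof:** Put $\kappa=2\lambda$. At most $Z/\kappa$ variables lie in more than $\kappa$ of the sets $V_g$. Fix them according to (D1), delete them from the sets $V_g$, and discard the functions left without variables. Keep the names $Q$ and $X$ for the result. The deficiency is still at most $\Delta$, and the dimension $M$ is at least $Z/\kappa$. Write $F_g=|V_g|$.

Call $g$ *exceptional* if $\delta_g>1/(16\kappa)$. By Lemma 2 there are at most $16\kappa^2\Delta$ exceptional functions.

*Choice of a partition.* Put $\gamma=\sqrt{2\ell}$ and $r=\lceil(448\kappa\ell)^2\rceil$, so that $r\le\rho/4$. Assign each free variable independently and uniformly to one of $r$ blocks, and let $F_{gj}=|V_g\cap S_j|$. Define $\phi_g(x)\in[0,1]$ by
$$F_g\,\phi_g(x)=\sum_{j:\,F_{gj}\ge2}F_{gj}\,[g\text{ is balanced for }j\text{ at }x].$$
At most $F_g\le Z$ blocks have $\sigma_j>0$, and $\sum_{k\le Z}1/k\le\ell$. Also $F^2\le2F(F-1)$ for $F\ge2$. Hence for a fixed partition, Lemma 3 and the Cauchy–Schwarz inequality give
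$$F_g\,\mathbf E_U\phi_g\le7\gamma\sqrt\ell\,\Big(2\sum_jF_{gj}(F_{gj}-1)\Big)^{1/2}.$$
The mean of the last sum over partitions is $F_g(F_g-1)/r$. By Jensen's inequality, the mean of $\mathbf E_U\phi_g$ is therefore at most $14\ell/\sqrt r\le1/(32\kappa)$. If $g$ is not exceptional, Lemma 2 shows that the mean of $\mathbf E_X\phi_g$ is at most $1/(8\kappa)$. Thus
$$D(x)=\sum_{g\text{ not exceptional}}F_g\,\phi_g(x)$$
has mean at most $Z/(8\kappa)\le M/8$ over partitions and $x\in X$.

Let $D'(x)$ be the number of functions which deviate at $x$ for some block. For any partition, under the uniform distribution on $Q$, a given $g$ does so with probability at most $2F_ge^{-\ell}\le F_g/Z$. By Lemma 2,
$$\mathbf E_XD'\le\kappa\Delta+2\le2\kappa\Delta.$$
Markov's inequality now provides a partition for which at least half of the points of $X$ satisfy both $D(x)\le M/2$ and $D'(x)\le8\kappa\Delta$. Fix this partition, and let $X_1$ be the set of those points.

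*Choice of a subcube.* Let $R_j(x)$ be what remains of $S_j$ after deleting $V_g$ for every non-exceptional $g$ which has $F_{gj}\ge2$ and is balanced for $j$ at $x$. For $x\in X_1$,
$$\sum_j|R_j(x)|\ge M-D(x)\ge M/2.$$
So there are an index $j$ and a set $X_2\subseteq X_1$, with $|X_2|\ge|X|/(2r)$, such that $|R_j(x)|\ge M/(2r)$ for all $x\in X_2$. Fix this $j$.

To each $x\in Q$ associate the subcube through $x$ whose free variables are $R_j(x)$. Because $R_j(x)$ is a subset of $S_j$ determined by the variables outside $S_j$, these subcubes partition $Q$. By (D1), there is one of them, $Q'$, in which $X_2\cap Q'$ has deficiency at most $\Delta+\log(2r)$. Since $Q'$ contains a point of $X_2$, its dimension is at least $M/(2r)\ge Z/(\lambda\rho)$.

*Choice of a subset.* Classify the points of $X_2\cap Q'$ by the values of the exceptional functions and by the set of functions which deviate for $j$. The latter set has at most $8\kappa\Delta$ elements, out of at most $Z$. By (D2) the largest class $X'$ has deficiency at most
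$$\Delta+\log(2r)+16\kappa^2\Delta+8\kappa\Delta\log(Z+1)\le\rho\Delta.$$

An exceptional function is constant on $X'$. A function with $F_{gj}\le1$ depends on at most one free variable of $Q'$. For any other $g$, note that $u_j$ is constant on $Q'$. If $g$ is balanced for $j$, then none of its variables is free in $Q'$. If not, its value is determined by $u_j$ and by whether it deviates for $j$, so it is constant on $X'$. □

**Theorem 2:** Let $C$ be a threshold circuit of depth at most $d$ and size at most $Z$ on $N$ variables, where $Z\ge\max(N,32)$. Put
$$\Lambda=\big(2^{11}(Z/N)\log Z\big)^{3^d}.$$
Let $X$ be any set of inputs of deficiency at most $\Delta$, where $\Delta\ge1$. Then there is a subcube $Q$ of dimension at least $Z/\Lambda$, and a set $X'\subseteq X\cap Q$ of deficiency at most $\Lambda\Delta$ in $Q$, on which every gate of $C$ is simple.

**Proof:** Let $a=2^{11}\log Z$, $\lambda_0=Z/N$ and $\lambda_{i+1}=a^2\lambda_i^3$. The claim is that for each $i$ some subset of $X$ has deficiency at most $\lambda_i\Delta$ in a subcube of dimension at least $Z/\lambda_i$, and makes all gates of depth at most $i$ simple. This is clear for $i=0$.

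Given the claim for $i$, replace the predecessors of each gate of depth $i+1$ by the corresponding constants and literals. The resulting threshold functions agree with those gates on the current subset, and have at most $Z$ variable occurrences in all. Apply Lemma 4 with $\lambda=\lambda_i$, so that $\rho=a^2\lambda_i^2$. Gates which were simple remain so, and the claim follows for $i+1$.

Since $a\lambda_{i+1}=(a\lambda_i)^3$, it follows that $\lambda_d\le(a\lambda_0)^{3^d}=\Lambda$. □

## 6. A LOWER BOUND FOR THRESHOLD CIRCUITS

Variables now take the values 0 and 1 again. Define a distribution $\mu$ on the members of $L_{K,m}$ as follows. Choose the rows of $B$ independently and uniformly from $\Gamma$, and let $B^+$ and $B^-$ be its positive and negative parts. Then choose $(A^+,A^-)$ uniformly subject to $AB=0$. Put
$$s=K^3,\qquad Z_d=2^{-14}\,\frac{nK^{3^{-d}}}{\log^2n}.$$
Call a member *safe* for a circuit $C$ if $C$ accepts it, and accepts no non-member within Hamming distance $s$ of it. A correct circuit makes every member safe.

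**Theorem 3:** Suppose that $d\ge1$ and $Z_d\ge n$. For every threshold circuit $C$ of depth at most $d$ and size at most $Z_d$, the safe members have probability at most $2^{-K^2}$ under $\mu$.

The idea is that if many members are safe, then a small piece of $C$ determines many linear relations among the rows of $B$. There are too few small pieces for this to happen with a random $B$.

**Proof:** Write $Z=Z_d$ and $\ell=\log Z$, so that $22\le\ell\le2\log n$. Let $N=n/2$ be the number of bits in $(A^+,A^-)$, and take $\Lambda$ as in Theorem 2. Since $(72\ell)^{1/3}\le\ell$,
$$(72\ell\Lambda)^{3^{-d}}\le2^{12}\ell^2Z/n\le K^{3^{-d}}.$$
Put $\Delta=2K^2\ell$. Then
$$\Lambda\le\frac{K}{72\ell}\qquad\text{and}\qquad\Lambda\Delta\le\frac s2.\tag{$*$}$$

For each $B$ with rows in $\Gamma$, let $X_B$ be the set of pairs $(A^+,A^-)$ which together with $B$ form a safe member. Call $B$ *easy* if $|X_B|\ge2^{N-\Delta}$. The main task is to show that few $B$ are easy.

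*Patterns.* A *pattern* consists of the following data.

1. A set $S$ of $s$ variables, all in a single row of $A^+$ or all in a single row of $A^-$.
2. At most $2\Lambda s$ edges of $C$, called *live*, each marked with a literal of a variable in $S$.
3. For each gate entered by a live edge, a label which is a constant or a literal of a variable in $S$.
4. For each such gate, a Boolean function of the form $[\sum_ew_ey_e\ge\theta']$. Here $e$ ranges over its live incoming edges, the $w_e$ are their weights in $C$, and $\theta'$ is any real number.

The *solution set* $P\subseteq\{0,1\}^S$ of a pattern consists of the assignments under which each function in item 4, applied to the literals on the live edges, equals the label of its gate. Patterns are defined in terms of $C$ alone, without reference to $B$.

There are at most $Z^s$ choices in item 1, at most $(3Z^2)^{2\Lambda s}$ in item 2, and at most $(3Z)^{2\Lambda s}$ in item 3. In item 4 the weights are fixed, so a gate with $F$ live edges admits at most $2^F+1\le3^F$ functions. By $(*)$, the number of patterns is at most
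$$Z^s(27Z^3)^{2\Lambda s}\le Z^{9\Lambda s}\le2^{Ks/8}.$$

The variables of $S$ lie in distinct columns of $A$. Let $B_S$ be the matrix formed by the corresponding $s$ rows of $B$. A pattern *captures* $B$ if $|P|\ge2^{s/2}$ and $(v-v')B_S=0$ for all $v,v'\in P$.

*Few matrices are captured.* Fix a pattern with $|P|\ge2^{s/2}$. A real affine space of dimension $k$ projects injectively onto some $k$ coordinates, and so contains at most $2^k$ zero-one vectors. The differences $v-v'$ therefore span a space of dimension $k\ge s/2$.

Take a basis of this space in reduced echelon form. If $B$ is captured, the $k$ rows of $B_S$ in the pivot positions are fixed linear combinations of the other rows. This has probability at most $|\Gamma|^{-k}\le2^{-Ks/4}$. Hence $B$ is captured by some pattern with probability at most $2^{-Ks/8}$.

*Every easy matrix is captured.* Let $B$ be easy. Fix the corresponding inputs of $C$, and apply Theorem 2 to $X_B$. This gives a subcube of dimension
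$$M\ge Z/\Lambda\ge n/K\ge4K^4$$
and a subset $X'$ of $X_B$ having deficiency at most $s/2$ in it. Label each gate with a constant or literal which agrees with it on $X'$. Label each free input with itself, and each fixed input with its value.

In each of the $2K$ rows of $A^+$ and $A^-$, divide the free variables into groups of $s$. Fewer than $2Ks\le M/2$ variables are left over, so there are at least $M/(2s)$ groups. Charge an edge to a group if the label of its source is a literal of a variable in that group. No edge is charged twice. Some group $S$ is therefore charged with at most $2sZ/M\le2\Lambda s$ edges.

Fix the free variables outside $S$ according to (D1). What remains of $X'$ is a set $X''\subseteq\{0,1\}^S$ with at least $2^{s/2}$ points. Literals of the newly fixed variables become constants. In addition, relabel every gate which is constant on $X''$ with that constant. The output gate receives the label 1.

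Declare an edge live if the label of its source is still a literal, and mark it with that literal. For each gate entered by a live edge, absorb the constant labels on its other incoming edges into the threshold. This defines a pattern. Its solution set $P$ contains $X''$, since all labels are correct on $X''$.

Let $v\in P$, completed by the fixed values of all other inputs. By induction on depth, every gate of $C$ takes at $v$ the value of its label. For a gate entered by a live edge, this is the definition of $P$. Any other gate receives the same constants as it does on $X''$, and is labelled with its value there.

In particular $C$ accepts $v$. Now $v$ is within distance $s$ of a point of $X''$, which is safe, so $v$ is a member. For $v,v'\in P$, subtracting the two equations $AB=0$ gives $(v-v')B_S=0$. Thus $B$ is captured.

*The remaining matrices.* For fixed $B$, each entry of $A^+B$ takes at most $m+1$ values. By the Cauchy–Schwarz inequality, independent uniform matrices $A^+$ and $A^-$ satisfy $A^+B=A^-B$ with probability at least $(m+1)^{-K^2}\ge2^{-K^2\ell}$. If $B$ is not easy, the conditional probability of a safe member given $B$ is thus at most $2^{-\Delta+K^2\ell}=2^{-K^2\ell}$.

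Altogether the safe members have probability at most $2^{-K^4/8}+2^{-K^2\ell}\le2^{-K^2}$. □

## 7. THE COST OF REMOVING RANDOMNESS

**Corollary 1:** Suppose that $d\ge1$ and $Z_d\ge n$, and consider a random circuit for $L_{K,m}$ of depth $d$ and size $Z_d$.

(i) On some input it errs with probability greater than $n^{-2K^3}$.

(ii) If it never accepts a non-member, then it accepts some member with probability at most $2^{-K^2}$.

**Proof:** Draw a member from $\mu$, and then a uniform point of the Hamming ball of radius $s$ around it. The ball has at most $(n+1)^s$ points, and a circuit errs on at least one of them unless the center is safe. By Theorem 3, every circuit in the distribution errs on the chosen point with probability at least $\frac12(n+1)^{-s}>n^{-2s}$. Averaging gives (i).

For a circuit which accepts no non-member, every accepted member is safe. Averaging Theorem 3 gives (ii). □

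**Theorem 4:** There is a language $L$ with the following properties.

(a) $L$ is recognized with error at most $1/4$ by a symmetric Boltzmann machine of size $O(n)$ and running time 7.

(b) For every fixed $d\ge1$, threshold circuits of depth $d$ which recognize $L$ have size
$$\Omega\big(n^{1+3^{-d}/5}/\log^2n\big).$$
The same holds for random circuits with error at most $2^{-n^{2/3}}$. It also holds for random circuits which accept each member with probability at least $1/2$ and never accept a non-member.

(c) Threshold circuits of size $n\log^{O(1)}n$ which recognize $L$ have depth at least $(1-o(1))\log_3\log n$.

**Proof:** For $n\ge2^{22}$, let $K$ be the largest power of two with $4K^5\le n$. A string of length $n$ belongs to $L$ if its first $4K^5$ bits form a member of $L_{K,K^4}$. Shorter strings do not belong to $L$. Note that $4K^5=\Theta(n)$ and $K=\Theta(n^{1/5})$.

Part (a) is Theorem 1. For (b), fix the unused inputs and apply Corollary 1. Its hypothesis holds for all large $n$, and $2K^3\log n=o(n^{2/3})$.

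For (c), a correct circuit of depth $d$ has size greater than $Z_d$ unless $Z_d<4K^5$. In either case $K^{3^{-d}}\le\log^{O(1)}n$, so that $3^d=\Omega(\log n/\log\log n)$. □

Cycles do not help the deterministic network. A synchronous network of threshold processors with $Z$ edges and running time $T$ unrolls into a circuit of depth $T$ and size at most $TZ$ (Parberry & Schnitger, 1989). For constant $T$, part (b) therefore applies to it with $d=T$.

The freedom to choose $K$ gives two further conclusions. Fix $d$, and let $K$ be any power of two between a sufficiently large power of $\log n$ and $(n/4)^{1/5}$, where $n=4Km$.

Firstly, repetition reduces the error in Theorem 1(a) to $2^{-k}$ using $O(nk)$ edges. For $k=2K^3\log n$, Corollary 1(i) shows that any way of reaching this error in depth $d$ uses $\Omega(nk^{3^{-d-1}}/\log^3n)$ edges. A polynomial dependence on $k$ is thus necessary.

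Secondly, a bounded-error circuit of depth $d$ and size $Z$ with $b$ random inputs yields a deterministic circuit of depth $d+1$ and size at most $2^b(Z+1)$, by a weighted vote over all settings of those inputs. If it decides $L_{K,m}$ and $Z=O(n)$, then Theorem 3 gives
$$b\ge3^{-d-1}\log K-2\log\log n-O(1).$$
The $O(\log K)$ random inputs of Theorem 1(a) are therefore optimal to within a factor depending on $d$.

## 8. CONCLUSION

Randomness can save a constant-time threshold network a polynomial factor in hardware. Neither non-uniformity, nor arbitrary real weights, nor any constant amount of extra time makes up for it. The advantage which Parberry and Schnitger (1989) left open therefore exists. The scope of the result is set out below.

1. *The exponent.* The proved gap is about $n^{3^{-d}/5}$, while Adleman's construction loses a factor of order $n$. It has not been shown that the full factor is necessary. For $L$ itself, testing every column loses only $O(n^{1/5})$.

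2. *Depth.* The exponent decreases with $d$, as it does in the known lower bounds for parity. Nothing is claimed about circuits of unrestricted depth.

3. *Resources.* Hardware is measured by the number of edges. No separation in the number of processors is claimed. The constants have not been optimized.

4. *Weights.* The circuit of Theorem 1(a) has weights $\pm1$. The polynomial weights of Theorem 1(b) serve only to overcome thermal noise and the reverse edges. The lower bounds place no restriction on weights.

5. *Uniformity.* The matrix $H$ was chosen at random to keep the proof self-contained, but it can be made explicit. For each constant $\beta\in(0,1)$ there are polynomial-time constructible bipartite graphs with $K$ left vertices of degree $D=(2/\beta)^{O(1)}$ and at most $\beta K$ right vertices, in which every set of $k\le\alpha'K$ left vertices has at least $3Dk/4$ neighbors, for some constant $\alpha'>0$ (Capalbo, Reingold, Vadhan, & Wigderson, 2002). For small $\beta$ one has $(D/\beta+1)^\beta\le\sqrt2$. The proof of Lemma 1 then gives (i) with $\alpha'$ in place of $\alpha$, and (ii), for a matrix with $O(K)$ ones. With this choice $L$ is decidable, and its machines are constructible, in polynomial time.

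6. *Clocked operation.* The machine updates all processors at every tick. Sequential operation, unclocked operation and thermal equilibrium have not been considered.

7. *Probabilism.* The error is bounded on every input, and no promise or input distribution is assumed. The willingness to err is essential, since by Theorem 4(b) linear size is lost in constant depth as soon as wrong acceptances are forbidden.

## REFERENCES

Ackley, D. H., Hinton, G. E., & Sejnowski, T. J. (1985). A learning algorithm for Boltzmann machines. *Cognitive Science*, **9**, 147–169.

Adleman, L. (1978). Two theorems on random polynomial time. In *Proceedings of the 19th Annual IEEE Symposium on Foundations of Computer Science* (pp. 75–83).

Capalbo, M., Reingold, O., Vadhan, S., & Wigderson, A. (2002). Randomness conductors and constant-degree lossless expanders. In *Proceedings of the 34th Annual ACM Symposium on Theory of Computing* (pp. 659–668).

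Chen, L., & Tell, R. (2021). Simple and fast derandomization from very hard functions: Eliminating randomness at almost no cost. In *Proceedings of the 53rd Annual ACM Symposium on Theory of Computing* (pp. 283–291).

Chen, R., Santhanam, R., & Srinivasan, S. (2018). Average-case lower bounds and satisfiability algorithms for small threshold circuits. *Theory of Computing*, **14**(9), 1–55.

Erdős, P. (1945). On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society*, **51**, 898–902.

Freivalds, R. (1979). Fast probabilistic algorithms. In *Mathematical Foundations of Computer Science*, Lecture Notes in Computer Science (Vol. 74, pp. 57–69).

Gavinsky, D., Lovett, S., Saks, M., & Srinivasan, S. (2015). A tail bound for read-$k$ families of functions. *Random Structures and Algorithms*, **47**, 99–108.

Grossman, O., & Moshkovitz, D. (2016). Amplification and derandomization without slowdown. In *Proceedings of the 57th Annual IEEE Symposium on Foundations of Computer Science* (pp. 770–779).

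Hajnal, A., Maass, W., Pudlák, P., Szegedy, M., & Turán, G. (1993). Threshold circuits of bounded depth. *Journal of Computer and System Sciences*, **46**, 129–154.

Hatami, P., Hoza, W. M., Tal, A., & Tell, R. (2021). Fooling constant-depth threshold circuits. In *Proceedings of the 62nd Annual IEEE Symposium on Foundations of Computer Science* (pp. 104–115).

Impagliazzo, R., Paturi, R., & Saks, M. E. (1997). Size-depth tradeoffs for threshold circuits. *SIAM Journal on Computing*, **26**, 693–707.

Kane, D. M., & Williams, R. (2016). Super-linear gate and super-quadratic wire lower bounds for depth-two and depth-three threshold circuits. In *Proceedings of the 48th Annual ACM Symposium on Theory of Computing* (pp. 633–643).

Klauck, H. (2007). One-way communication complexity and the Nečiporuk lower bound on formula size. *SIAM Journal on Computing*, **37**, 552–583.

Nečiporuk, È. I. (1966). A Boolean function. *Soviet Mathematics Doklady*, **7**, 999–1000.

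Parberry, I., & Schnitger, G. (1989). Relating Boltzmann machines to conventional models of computation. *Neural Networks*, **2**, 59–67.

Peres, Y. (2004). *Noise stability of weighted majority*. arXiv:math/0412377.

Sipser, M., & Spielman, D. A. (1996). Expander codes. *IEEE Transactions on Information Theory*, **42**, 1710–1722.

Zhou, H., & Li, J. (2026). *ScaleShift: Base-two wire lower bounds for threshold circuits*. arXiv:2612.00239.
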